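# Monotonicity Matters: The Sample Cost of Agent-by-agent Policy Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential multi-agent methods offer two kinds of guarantees: the joint policy improves at every stage, or the return improves at every single agent's update. Sharing rollouts among agents is meant to deliver the second guarantee without paying for each agent separately. In this paper, we show that this is impossible in the worst case. We study one-step cooperative games with $n$ agents, $A$ actions each and noisy bounded rewards, where learning starts from the uniform policy and must end at an $\varepsilon$-Nash equilibrium. With monotonic improvement for each agent, the optimal number of episodes is $\widetilde\Theta(\min\{n,1/\varepsilon\}A/\varepsilon^3)$. The lower bound holds when $n$ and $1/\varepsilon$ exceed polylogarithmic thresholds, for all learners that make polynomially many updates (any number if $A=2$). It allows arbitrary exploration and a total loss of $\varepsilon$ over all updates. In contrast, we give an on-policy algorithm that improves the joint policy at every stage, never falls more than $\varepsilon$ below its best return so far, and uses $\widetilde O(A/\varepsilon^3)$ episodes. Both upper bounds extend to finite-horizon cooperative Markov games with resets.

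## 1 Introduction

Monotonic improvement is the main theoretical argument for trust region methods in reinforcement learning (Kakade & Langford, 2002; Schulman et al., 2015). In cooperative multi-agent reinforcement learning (MARL), the natural way to obtain it is to update one agent at a time. The scheme of Bertsekas (2021) improves the return at each such update, but evaluates the policy anew for every agent. HAPPO (Kuba et al., 2022) updates all agents from the same samples, and its improvement guarantee concerns the joint policy.

Wang et al. (2023) asked for the advantages of both. Their algorithm, A2PO, reweights one shared rollout to account for the agents already updated. It comes with an improvement bound for each agent, up to an advantage estimation error. They do not determine how many samples are needed to control this error while still making progress. This leaves a basic question: *can a team reach an equilibrium through updates that are each monotonic, without its sample cost growing in proportion to its size?*

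In this paper, we show that it cannot, for teams of up to $1/\varepsilon$ agents. The obstacle is exploration. A shared rollout is informative about all agents only while they all randomize. An agent that has become nearly deterministic must accept a small loss to randomize again, and monotonic improvement for each agent forbids this. Joint improvement permits it, because one agent's gain can pay for the exploration of others. Our contributions are as follows. They concern one-step cooperative games and a uniform initial policy.

1. **Cost of monotonic improvement for each agent.** Up to logarithmic factors, $\min\{n,1/\varepsilon\}A/\varepsilon^3$ episodes are sufficient (Prop. 1) and necessary (Thm. 1). The lower bound needs $n$ and $1/\varepsilon$ to be at least polylogarithmic. For $A>2$, its logarithmic factors include the number of updates.
2. **Joint improvement without this cost.** An on-policy algorithm improves the joint policy at every stage with $\widetilde O(A/\varepsilon^3)$ episodes (Thm. 2). Within a stage the return may dip, by at most $\varepsilon$. The two guarantees are therefore separated by a factor of $\min\{n,1/\varepsilon\}$, up to logarithms.
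3. **Markov games.** Given resets, both algorithms extend to finite-horizon cooperative Markov games (Cor. 1).

## 2 Related Works

Improvement bounds for sequential updates were given by Kuba et al. (2022) and Wang et al. (2023), and more recently by Xie et al. (2026) and Le & Ta (2026). These works analyze particular update rules. Our lower bound does not contradict their inequalities. It limits the sample efficiency of any method that makes every update monotonic and also reaches an equilibrium.

The closest sample complexity result is Nash-CA (Song et al., 2022), a coordinate ascent method with separate exploration for each agent. In one-step cooperative games it uses $\widetilde O(nA/\varepsilon^3)$ episodes, and its updates are improving with high probability. The same paper gives a lower bound of order $nA/\varepsilon^2$ for *pure* equilibria. Thm. 1 allows mixed equilibria, and shows that Nash-CA is nearly optimal among monotonic methods for $n\le1/\varepsilon$. The policy gradient bounds of Leonardos et al. (2022) and Ding et al. (2022) are polynomial in $n$, with higher powers of $1/\varepsilon$. Conservative bandits (Wu et al., 2016) also spend earlier gains on exploration, under a constraint on cumulative reward.

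Our lower bound builds on hidden paths for local search (Aldous, 1983), induced paths in the cube (Kautz, 1958), and chains whose links are revealed slowly by noise (Arjevani et al., 2023). Excluding unintended mixed equilibria is also a central difficulty in Babichenko & Rubinstein (2020). Our algorithm borrows the preceding-agent correction of Wang et al. (2023), and its analysis uses the log-barrier familiar from policy optimization (Agarwal et al., 2021).

## 3 Sample Complexity of Sequential Policy Updates

### 3.1 Problem Formulation

There are $n$ agents, each with actions $\{0,\dots,A-1\}$, where $A\ge2$. In an *episode*, the learner chooses a joint action $\boldsymbol a$ and observes an independent reward in $[0,1]$ with unknown mean $r(\boldsymbol a)$. For a product policy $\pi=\pi^1\times\dots\times\pi^n$, define
$$J(\pi)=\mathbb E_{\boldsymbol a\sim\pi}\,r(\boldsymbol a),\qquad \mathrm{Adv}^\pi(i,c)=J(c,\pi^{-i})-J(\pi).$$
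The policy is an *$\varepsilon$-Nash equilibrium* if $\mathrm{Adv}^\pi(i,c)\le\varepsilon$ for all agents $i$ and actions $c$. This model is a DEC-MDP that terminates after one step, so lower bounds for it apply to general DEC-MDPs.

A learner produces a *run* $\pi_0,\dots,\pi_f$, where $\pi_0$ is uniform and each *update* changes the policy of one agent. It may choose any order and any step sizes. The *total loss* and the *drawdown* of the run are
$$\mathcal L=\sum_{k=1}^{f}\big(J(\pi_{k-1})-J(\pi_k)\big)_+,\qquad \mathcal D=\max_{k\le k'}\big(J(\pi_k)-J(\pi_{k'})\big).$$
Monotonic improvement for each agent means $\mathcal L=0$. A learner is *on-policy* if every episode is drawn from the current policy of its run.

Throughout, $\varepsilon,\delta\in(0,1)$ and $\iota=\lceil\log_2(8nA/(\varepsilon\delta))\rceil$.

### 3.2 Monotonic Improvement for Each Agent

We first consider a direct combination of shared and separate rollouts. Agents that are still uniform share one batch, and each agent that has been updated gets its own.

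**Proposition 1.** *There is a learner that, with probability at least $1-\delta$, reaches an $\varepsilon$-Nash equilibrium with $\mathcal L=0$, at most $2/\varepsilon$ updates and $O(\min\{n,1/\varepsilon\}A\iota/\varepsilon^3)$ episodes.*

The proof is in Appx. A.2.

**Remark.** For $n\le1/\varepsilon$, this bound saves nothing over one rollout per agent. One might hope to do better with stochastic policies, off-policy corrections or a good update order. The next theorem rules out all of these.

**Theorem 1 (Single Agent Monotonicity Lower Bound).** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $U\ge1$ and $L=\log(AU/\varepsilon)$, and assume $n\ge L^3$ and $\varepsilon\le\min\{\varepsilon_0,L^{-8}\}$. Suppose that in every game, with probability at least $1/2$, a learner produces a run that has at most $U$ updates, satisfies $\mathcal L\le\varepsilon$, and ends at an $\varepsilon$-Nash equilibrium. Then its budget of episodes is at least*
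$$\frac{c}{L^{28}}\cdot\min\Big\{n,\frac1\varepsilon\Big\}\cdot\frac{A}{\varepsilon^3}.$$
*If $A=2$, this holds with $L=\log(2/\varepsilon)$ and no limit on the number of updates.*

The learner may sample arbitrary joint actions, and may choose its entire run after seeing all the data.

The proof is in Appx. A.3. The hard game has a long, slowly rising path with $\widetilde\Theta(1/\varepsilon)$ levels. Passing a level requires one hidden agent to take one hidden action while the other candidates rest. The signal has size $\widetilde O(\varepsilon)$ and vanishes when several candidates are tried together. Each level therefore costs about $\min\{n,1/\varepsilon\}A/\varepsilon^2$ episodes.

The main difficulty is to stop the learner from halting early at a mixed equilibrium. We do this by periodically multiplying the penalty for leftover randomness. The agent that triggers this increase cannot move without a loss until most of that randomness is gone.

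### 3.3 Monotonic Improvement for the Joint Policy

The dependence on team size becomes polylogarithmic if small losses may be repaid within a stage. Here a *stage* is a block of consecutive updates. It may use several batches and update an agent more than once.

**Theorem 2 (Joint Monotonicity Upper Bound).** *Alg. 1 is on-policy. With probability at least $1-\delta$, it reaches an $\varepsilon$-Nash equilibrium using $O(A\iota^5/\varepsilon^3)$ episodes and $O(A\iota^2/\varepsilon)$ updates, and $\mathcal D\le\varepsilon$. On this event, unless it returns the uniform policy, its run splits into stages such that each stage, from $\pi$ to $\bar\pi$, satisfies*
$$J(\bar\pi)\ge J(\pi)+\varepsilon/8,\qquad \sum_{i=1}^n D_{TV}(\pi^i\|\bar\pi^i)\le1.$$

The proof is in Appx. A.4. As Tab. 1 shows, what is expensive is bounding the *sum* of the losses by $\varepsilon$. Bounding the *largest decline* by $\varepsilon$ is much cheaper.

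**Table 1:** Episodes needed to reach an $\varepsilon$-Nash equilibrium in one-step games, omitting logarithmic factors.

| Result | Guarantee | Sampling | Episodes |
|---|---|---|---|
| Nash-CA | $\mathcal L=0$ | Separate | $\le nA/\varepsilon^3$ |
| Prop. 1 | $\mathcal L=0$ | Shared and separate | $\le\min\{n,1/\varepsilon\}A/\varepsilon^3$ |
| Thm. 1, under its conditions | $\mathcal L\le\varepsilon$ | Arbitrary | $\ge\min\{n,1/\varepsilon\}A/\varepsilon^3$ |
| Thm. 2 | Joint improvement, $\mathcal D\le\varepsilon$ | On-policy | $\le A/\varepsilon^3$ |

## 4 Policy Optimization with Exploration on Credit

Our algorithm first spends a small amount of return to raise the probabilities of rare actions. It then finds one improvement that repays this debt. For a large absolute constant $C$, set
$$\xi=\frac{\varepsilon}{64\iota},\qquad\beta=\frac1{C\iota},\qquad N_m=\Big\lceil\frac{Cm\iota}{\xi^2}\Big\rceil.$$

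**Boosting on a Shared Batch.** At scale $m$, call a pair $(i,c)$ *light* if $\pi^i(c)\le1/m$, and *heavy* otherwise. For a set $B$ of light pairs, let
$$\pi_B^i(c)\propto\pi^i(c)\big(1+\beta\mathbf 1[(i,c)\in B]\big).$$
Adding one pair to $B$ is a single agent update, which we call a *boost*. From episodes $(\boldsymbol a_t,r_t)$ drawn under $\pi$, we estimate $J(\pi_B)$ with truncated product weights:
$$\hat J(B)=\frac1{N_m}\sum_{t=1}^{N_m}\min\Big\{3,\frac{\pi_B(\boldsymbol a_t)}{\pi(\boldsymbol a_t)}\Big\}\,r_t .$$

**Probing.** To probe $(i,c)$, move agent $i$ to the mixture that plays $c$ with probability $x$ and follows $\pi^i$ otherwise. Start with the largest power of two $x\le\xi$, and double $x$ up to $1/2$. At each value, estimate the change in return from $\pi$ to accuracy $\xi$, using $O(\iota/\xi^2)$ episodes. Stop early if an estimate is below $-\xi$. The probe *succeeds* if it reaches $x=1/2$ with an estimate of at least $\varepsilon/4$, and then the new policy is kept. Otherwise $\pi^i$ is restored.

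> **Algorithm 1.** Start from the uniform policy and repeat the following *pass*.
>
> 1. For $m=8A,16A,32A,\dots$:
>    - Collect $N_m$ episodes under $\pi$, classify the pairs as light or heavy, and set $B=\emptyset$.
>    - While $|B|<m$ and some light pair $e\notin B$ has $\hat J(B\cup\{e\})\ge\hat J(B)-\xi/m$, add it to $B$.
>    - Set $\pi\leftarrow\pi_B$. If $|B|<m$, go to step 2, keeping $m$ and the classification.
> 2. Collect $N_m$ new episodes. Let $\hat g(i,c)$ be the average of $(\mathbf 1[a_t^i=c]-\pi^i(c))\,r_t$.
> 3. Probe, one at a time, the light pairs with $\hat g(i,c)\ge-\xi/(4m)$ and the heavy pair maximizing $\hat g(i,c)/\pi^i(c)$. At the first success, start a new pass. If none succeeds, return $\pi$.

Two facts drive the analysis. First, adaptive reuse of a batch may make the estimates for individual pairs wrong, but it hides fewer than $m$ pairs, and we can afford to probe that many. Second, a pass reaches a large scale only by making many boosts, and the whole run contains only $\widetilde O(A/\varepsilon)$ boosts.

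## 5 Extension to Markov Games

Consider a cooperative Markov game with $S$ states, horizon $H$ and rewards in $[0,1]$. Assume *resets*: an episode may be started at any step and state.

**Corollary 1.** *Starting from the uniform policy, with probability at least $1-\delta$, one can reach a policy that is an $\varepsilon$-Nash equilibrium from every step and state with either of the following guarantees.*

1. *No update decreases the value of any state, and $\widetilde O(\min\{n,H^2/\varepsilon\}H^7SA/\varepsilon^3)$ episodes are used.*
2. *No stage decreases the value of any state, every value has drawdown at most $\varepsilon$, and $\widetilde O(H^7SA/\varepsilon^3)$ episodes are used.*

The proof is in Appx. A.5. We do not claim that the dependence on $H$ or $S$ is optimal.

## 6 Conclusion

In this paper, we determine the worst-case sample cost of monotonic improvement for each agent in one-step cooperative games, up to logarithmic factors and under the conditions of Thm. 1. For teams of at most $1/\varepsilon$ agents, no method of sharing samples substantially improves on one rollout per agent. Joint improvement avoids this cost. Open problems include reducing the large logarithmic factor in Thm. 1, removing its limit on updates for $A>2$, and finding the exact cost when the permitted total loss lies between $\varepsilon$ and $1$.

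# Supplementary Material

## A Proofs

### A.1 Useful Facts

We use Hoeffding's inequality, Pinsker's inequality, the chain rule for KL divergence, and two forms of Bernstein's inequality. Let $\bar X$ be the mean of $N$ independent copies of $X$.

- **(B1)** If $\mathbb E e^{|X|/3}$ is bounded by an absolute constant, then $\Pr(|\bar X-\mathbb EX|>t)\le2e^{-cNt^2}$ for $0<t\le1$, where $c>0$ is absolute.
- **(B2)** If $|X|\le1$ and $\mathbb EX^2\le p$, then $|\bar X-\mathbb EX|\le\sqrt{2px/N}+2x/N$ with probability at least $1-2e^{-x}$.

### A.2 Proof of Proposition 1

In each round, collect $O(A\iota/\varepsilon^2)$ episodes under $\pi$. Their mean estimates $J(\pi)$. If agent $i$ is still uniform, the episodes with $a^i=c$ estimate $J(c,\pi^{-i})$. For each other agent, collect a batch of the same size in which that agent plays uniformly and the rest follow $\pi$. By Hoeffding's inequality and a union bound, all advantages in the first $2/\varepsilon+1$ rounds are estimated within $\varepsilon/4$, with probability at least $1-\delta$.

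If some estimate is at least $3\varepsilon/4$, switch that agent to that action. This gains at least $\varepsilon/2$. Otherwise stop, and the policy is an $\varepsilon$-Nash equilibrium. There are at most $2/\varepsilon$ updates, so each round uses at most $1+\min\{n,2/\varepsilon\}$ batches. $\square$

### A.3 Proof of Theorem 1

Fix a small absolute constant $\eta>0$, and then take $\varepsilon_0$ small enough. The implicit constants in Lemmas 2–5 do not depend on $\eta$. Elsewhere they may. Set
$$h=L^6\varepsilon,\qquad R=\lceil L\rceil+3,\qquad D=2R+1,\qquad P=Dh/\eta^3,\qquad \ell=\lceil10L\rceil,$$
$$K=\min\big\{\lfloor n/2\rfloor,\lfloor c_0/(hL)\rfloor\big\},\qquad \zeta=\eta^{R-2}\le\eta\varepsilon/U,$$
where $c_0>0$ is small in terms of $\eta$. Choose the integer $w$ so that $W=2^w\eta h$ lies in $[KP/\eta,\,2KP/\eta)$. Then $w=O(L)$. For the statement about $A=2$, use these parameters with $U=1$.

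#### A.3.1 The hard game

**Agents.** There are $K$ *searchers* with $A$ actions. A searcher *rests* when it plays $0$ and is *active* otherwise. There are also binary *control agents* of three kinds:

- one *press*;
- a *clock* of $D$ Gray code counters, each with $\lceil\log_2(1/h)\rceil$ bits;
- a *key* with two halves, each consisting of $\ell$ pairs of bits.

The number of control agents is $d=O(L^2)$. We write $y$ for the control part of a joint action.

**Path.** We define joint actions $x_0,\dots,x_M$, called vertices, with $x_0$ all zero. Their control parts are $y_0,\dots,y_M$. Edge $s$ leads from $x_s$ to $x_{s+1}$ and changes one agent $i_s$, its *mover*.

Edges $s\equiv0\pmod4$ flip the press. Some edges $s\equiv2\pmod 8$, specified below, are *data edges*. Every other edge increments a clock counter, with the counters taken in cyclic order.

A *period* consists of the vertices and edges with indices $8p,\dots,8p+7$. The press is on at vertices $8p+1,\dots,8p+4$. A *level* consists of four consecutive parts:

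1. a pad of $D$ periods;
2. a data part of $\ell+2$ periods;
3. another pad of $D$ periods;
4. a ramp of $2w+1$ periods.

We use the largest number $T$ of levels for which $M\le1/(4h)$. Then $T=\Theta(1/(hL))$. For small $c_0$, we have $1\le K\le T/2$ and $10(P+W)\le1/4$.

Each level $t$ has a designated searcher $j_t$.

- For $t\le K$, we set $j_t=t$ and use no data edges. Searcher $t$ is *enrolled* from the first vertex of the middle period of this ramp onward.
- For $t>K$, we draw $c_t=(j_t,a_t)$ uniformly from $\{1,\dots,K\}\times\{1,\dots,A-1\}$ and $\omega_t$ uniformly from $\{0,1\}^\ell$, all independently. Each period of the data part has one data edge. The first moves $j_t$ to action $a_t$. The next $\ell$ flip one bit from each pair of key half $t\bmod2$, as selected by $\omega_t$. The last returns $j_t$ to rest. Let $\kappa_t$ be the content of this key half after the flips.

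**Reward.** A joint action is *on the path at $k$* if it agrees with $x_k$ on the control agents and on the searchers enrolled at $k$. There is at most one such $k$.

Let $\tau(y)$ be the first index $k$ at which the median counter value of $y_k$ is at least that of $y$, or $M$ if there is none. This function does not depend on the random choices. With $b$ denoting the press bit, define
$$r_0(\boldsymbol a)=\begin{cases}\frac12+hk&\text{if $\boldsymbol a$ is on the path at }k,\\ \frac12+h\tau(y)-10^{b}P&\text{if $\boldsymbol a$ is off the path.}\end{cases}$$

Give the periods of each ramp the base weights $\eta h,2\eta h,\dots,W,\dots,2\eta h,\eta h$. At a ramp vertex $k$, let $q_k$ be its base weight, multiplied by $10$ if the press is on. Set $Q(\boldsymbol a)=q_k$ if $y=y_k$ for a ramp vertex $k$ and the designated searcher of that level is active. Otherwise set $Q(\boldsymbol a)=0$. Rewards are Bernoulli with mean
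$$r=r_0-Q\in[1/4,3/4].$$

For a policy $\pi$, let $u_k$ be $q_k$ times the probability that the designated searcher is active, with $u_k=0$ outside ramps. By independence, $\mathbb EQ=\sum_k\Pr(y=y_k)\,u_k$.

The construction has the following properties.

- **(P1)** The clocks of $x_k$ and $x_{k'}$ differ in at least $\min\{\lfloor|k-k'|/2\rfloor,D\}$ bits, since every odd edge is a clock edge. A clock bit moves at most once in $D$ consecutive edges.
- **(P2)** Any three consecutive edges have distinct movers. Together with (P1), this shows that vertices at Hamming distance one are consecutive.
- **(P3)** If $y$ is within distance $R$ of $y_k$, then $|\tau(y)-k|\le4D$ and $|r_0-\frac12-hk|\le11P$. Indeed, the counters of $y_k$ take at most two consecutive values, and a majority of them are unchanged in $y$.
- **(P4)** We have $u_{k\pm1}\le\max\{10u_k,\eta h\}$, and hence $u_{k'}\le10^{|k-k'|}(u_k+\eta h)$.

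**Lemma 1 (Uniform Initialization).** *A learner as in Thm. 1 yields a learner for this game with the same episode budget, success probability, and bounds on updates and total loss. Its control agents each start with probability at most $\gamma=\eta h/(Pd)$ on action $1$. It ends at an $\varepsilon'$-Nash equilibrium, where $\varepsilon'\le\eta h\min\{1/d,h/P\}$.*

*Proof.* Represent each control agent by $g=\lceil\log_2(2/\gamma)\rceil$ real agents, and let $\sigma_j$ indicate that the $j$-th of them plays action $1$. Independently for each control agent, its action is $1$ with probability
$$\frac\gamma g\sum_j\sigma_j+(1-\gamma)\prod_j\sigma_j.$$
This uses $K+dg\le n$ real agents, and the others have no effect. One episode of the hard game simulates one real episode. A real update changes at most one simulated policy and has the same effect on the return.

Let $p_j=\mathbb E\sigma_j$, and let $v$ be the resulting probability of action $1$. Initially $v\le\gamma/2+2^{-g}\le\gamma$. Since $1-v\le\sum_j(1-p_j)$, some real agent can raise $v$ by at least $\gamma(1-v)/g^2$. The real agent with the largest $p_j$ can lower $v$ by at least $v/g$.

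The return is affine in $v$, so we may take $\varepsilon'=\varepsilon g^2/\gamma=O(\varepsilon L^3\log^2L)$. The required upper bound is $\Omega(\varepsilon L^4)$, which is larger for large $L$. $\square$

#### A.3.2 Policies near the path

At edge $s$, call the control agents and the searchers enrolled at $s$ *relevant*. A relevant agent makes an *error* if its action differs from its actions in both $x_s$ and $x_{s+1}$. Let $e_s(\pi)$ be the expected number of errors, and let
$$\mathcal E_s=\{\pi:e_s(\pi)\le\eta\}.$$

On $\mathcal E_s$, the probability of at least $j$ errors is at most $\eta^j$. In particular, outside an event of probability $\zeta$, (P3) applies even after we change two more actions. With probability at least $1-\eta$ there is no error, so $\mathcal E_s\cap\mathcal E_{s'}=\emptyset$ whenever $|s-s'|\ge2$.

A pair $(i,c)$, with $i$ relevant, is *costly at $k$* if changing the action of $i$ in $x_k$ to $c$ leaves the path. By (P2), the only changes that are not costly lead to $x_{k\pm1}$. For $k\in\{s,s+1\}$, define:

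- $\theta_k$, the probability that the mover $i_s$ plays its action in $x_k$;
- $V_k$, the return when the mover is fixed to this action;
- $\Lambda_k=u_k+\sum\pi^i(c)\,10^{b}P$, summed over pairs that are costly at $k$ and have $i\ne i_s$, where $b$ is the press bit after the change.

Finally, define the *height* $\mathrm{ht}(\pi)=(J(\pi)-\frac12)/h$.

**Lemma 2 (Local Expansion).** *Let $\pi\in\mathcal E_s$ and $k\in\{s,s+1\}$.*

**(a)** *$V_k=\frac12+hk-(1+O(\eta))\Lambda_k+O(\eta h)$. Any third action of the mover has return at most $\frac12+hs-P/2$. In particular, $\mathrm{ht}(\pi)\le s+2$.*

*If also $\mathrm{ht}(\pi)\ge s-20$, then:*

**(b)** *$u_s,u_{s+1}=O(h)$. If $s$ minimizes $e_s(\pi)$, then $e_s(\pi)<\eta$.*

**(c)** *If $\theta_k\ge1/4$ and $(i,c)$ is costly at $k$, then $J(x_k^i,\pi^{-i})-J(c,\pi^{-i})\ge P/8$.*

*Proof.* (a) Fix the mover to its action in $x_k$. At most one possible error of the other agents is not costly. We compare $r_0$ with $\frac12+hk$ in each case.

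- With no error, or only this error, the expected difference is $O(\eta h)$.
- A costly error $(i,c)$ occurs alone with probability $(1+O(\eta))\pi^i(c)$. It changes $r_0$ by $-10^bP+O(Dh)$.
- Two or more errors include a costly one, so they have probability at most $\eta\Lambda_k/P$. By (P3), they contribute $O(\eta\Lambda_k+\zeta)$.

The first case needs a correction if a searcher becomes enrolled at $s+1$ or $s+2$. There $q_k\ge W/2$, so the correction is $O(Pu_k/W)=O(\eta u_k)$.

In $\mathbb EQ$, vertex $k$ contributes $(1+O(\eta))u_k$. By (P1) and (P4), all other vertices contribute at most
$$2\sum_{j\ge1}10^j\eta^{\max\{1,\lfloor j/2\rfloor\}}(u_k+\eta h)+\zeta=O(\eta)(u_k+h).$$
This proves the expansion. A third action of the mover is off the path when nobody else errs, so (P3) gives the second claim. Averaging over the mover's action gives the bound on the height.

(b) By (a),
$$\theta_s\Lambda_s+\theta_{s+1}\Lambda_{s+1}+(1-\theta_s-\theta_{s+1})P=O(h).$$
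So one of $u_s,u_{s+1}$ is $O(h)$, and by (P4) both are.

Let $e_-$ be the probability that $i_{s-1}$ plays its action in $x_{s-1}$. Let $e_+$ be the probability that $i_{s+1}$ plays its action in $x_{s+2}$. Set them to zero if these edges do not exist. The display shows that all other errors have total probability $O(h/P)$. It also shows that $\theta_{s+1}e_-$ and $\theta_se_+$ are $O(h/P)$.

For the neighboring edges,
$$e_{s-1}\le e_s-e_-+\theta_{s+1},\qquad e_{s+1}\le e_s-e_++\theta_s+O(h/P),$$
where the last term accounts for a newly enrolled searcher. If $s$ is a minimizer, then $e_-\le\theta_{s+1}$ and $e_+\le\theta_s+O(h/P)$. Hence $e_s=O(\sqrt{h/P})=O(\eta^{3/2})<\eta$.

(c) With probability $1-O(\eta)$, no other agent errs, and any searcher that becomes enrolled at $s+1$ or $s+2$ rests. Consider this event, and suppose first that $i$ is not the mover.

With probability at least $1/4-O(\eta)$, the mover plays as in $x_k$, and switching $i$ to $c$ lowers $r_0$ by at least $P-O(Dh)$. If the mover plays as in the other endpoint, the switch raises $r_0$ by at most $h$. If $i$ is the mover, the first of these two estimates holds on the whole event.

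The remaining outcomes contribute $O(\eta P)$ by (P3). When $i$ plays $x_k^i$, we have $\mathbb EQ=O(h)$ by (b) and the calculation in (a). When it plays $c$, we have $Q\ge0$. So the difference is at least $(1/4-O(\eta))P\ge P/8$. $\square$

#### A.3.3 A run with small total loss must finish the path

Fix a successful run from Lemma 1, and interpolate each update linearly. Since $J$ is affine in each agent's policy, the total decrease of $J$ along this continuous run is at most $\varepsilon\le\eta h$. Let $m$ denote the largest index for which $\mathcal E_m$ has been visited so far.

**Lemma 3 (Confinement).** *At all times, the policy lies in some $\mathcal E_s$ and has height at least $m-20$. Every such $s$ satisfies $m-22\le s\le m$.*

*Proof.* The last claim follows from the others and Lemma 2(a).

While the height bound holds, the run cannot leave $\bigcup_s\mathcal E_s$. At an exit time we would have $\min_se_s=\eta$, contradicting Lemma 2(b). These sets are closed and only neighbors intersect, so $m$ increases in steps of one.

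Initially $\pi\in\mathcal E_0$ and the height is $O(\eta)$, so the height never falls below $-1$. We prove the following by induction over multiples $s$ of $8$:
$$\text{at the first visit to }\mathcal E_{s+1}\text{, the height is at least }s-10.\tag{1}$$

Assume (1) for $s$. From then on the height is at least $s-11$. This proves the lemma up to and including the first visit to $\mathcal E_{s+9}$. Suppose this visit occurs, and let $\alpha=i_{s+9}$, which is a clock bit. Let $p_\alpha$ be the probability that $\alpha$ differs from its value in $x_{s+8}$.

*Step 1: $p_\alpha$ is small.* The press is on at both ends of edge $s+2$. At the first visit to $\mathcal E_{s+2}$, Lemma 2(a) and the height bound $s-11$ give $10Pp_\alpha\le(14+O(\eta))h$.

Let $t^*$ be the first time the run is in $\mathcal E_{s+8}$ with $\theta_{s+9}\ge3/4$. It precedes the first visit to $\mathcal E_{s+9}$. From the first visit to $\mathcal E_{s+2}$ until $t^*$, the current edge has an endpoint $k\in[s-20,s+8]$ with $\theta_k\ge1/4$. By (P1), flipping $\alpha$ is costly at $k$. By Lemma 2(c), $p_\alpha$ grows by at most $8\varepsilon/P$ during this time. Hence $Pp_\alpha\le2h$ throughout it.

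*Step 2: the press can move only at a large height.* The run enters $\mathcal E_{s+8}$ from $\mathcal E_{s+7}$, where the press is on with probability at most $\eta$. So there is an interval ending at $t^*$ in which the run stays in $\mathcal E_{s+8}$ and $\theta_{s+9}$ goes from $1/4$ to $3/4$.

The updates of the press lose at most $\varepsilon$ in total. Therefore $V_{s+9}\ge V_{s+8}-2\varepsilon$ at some moment in this interval. At that moment, Lemma 2(a) gives
$$\Lambda_{s+9}\le(1+O(\eta))(\Lambda_{s+8}+h).$$
Every term of $\Lambda_{s+8}$, except that of $\alpha$, appears in $\Lambda_{s+9}$ multiplied by $10$. Thus
$$\Lambda_{s+8}\le\Lambda_{s+9}/10+2h.$$
Together these give $\Lambda_{s+8},\Lambda_{s+9}\le4h$. So the height is at least $s+3$ at that moment, and at least $s+2$ afterwards. This proves (1) for $s+8$. $\square$

**Lemma 4 (Searchers Stay at Rest).** *Whenever the run is in $\mathcal E_s$ with edge $s$ in level $t$, the expected number of active enrolled searchers other than $j_t$ is $O(\eta h/P)$.*

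*Proof.* Take such a searcher $j$, and the last level before $t$ in which it was designated. Let $s^*$ be the first vertex of the middle period of that level's ramp. At the first visit to $\mathcal E_{s^*+24}$, the ramp weight is $W/8$. By Lemma 2(b), $j$ is then active with probability $O(h/W)$.

By Lemma 3, the current edge has since stayed in $[s^*+2,\,s+22]$. On these edges $j$ is enrolled, and all its active actions are costly. By Lemma 2(c), each is worse than resting by at least $P/8$.

The reward distinguishes between active actions of $j$ only at control parts that occur in the data part of a level designating $j$. By the pads and (P1), these have total probability at most $\zeta$. So an update of $j$ that loses $x\ge0$ raises its probability of being active by at most $8(x+2\zeta)/P$. Summing over searchers and updates gives
$$O(Kh/W)+8(\varepsilon+2U\zeta)/P=O(\eta h/P).$$
If $A=2$, there is only one active action and the term with $\zeta$ is absent. This is the only use of the limit on updates. $\square$

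**Lemma 5 (No Early Equilibrium).** *The final policy lies in $\mathcal E_{M-1}$.*

*Proof.* Let the final policy lie in $\mathcal E_s$, with $s$ in level $t$. Let $k$ be the endpoint with the larger $\theta_k$. We show that $k=M$.

By Lemma 2(c) and the equilibrium condition, each agent puts probability at most $8\varepsilon'/P$ on actions that are costly at $k$. Apply this to the control agents and $j_t$, and apply Lemma 4 to the other searchers. The costly pairs then have total probability $O(\eta h/P)$.

If $k$ is in a ramp, making $j_t$ rest lowers $\mathbb EQ$ by at least $u_k/4$. It can lower $r_0$ only at control parts that occur in a data part, and these have probability at most $\zeta$. Hence $u_k\le4(\varepsilon'+\zeta)=O(\eta h)$. In particular, a searcher that becomes enrolled within two edges of $k$ is active with probability $O(\eta h/P)$.

Suppose $k<M$. By these bounds and (P3)–(P4), up to an error $O(\eta h)$, agents $i_{k-1}$ and $i_k$ play the following game. Payoffs are relative to $\frac12+hk$.

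| | $i_k$ as in $x_k$ | $i_k$ as in $x_{k+1}$ |
|---|---|---|
| $i_{k-1}$ as in $x_{k-1}$ | $-h$ | in $[-11P,-P/2]$ |
| $i_{k-1}$ as in $x_k$ | $0$ | $h$ |

If $k=0$, only the second row is present. The second row beats the first by at least $h/2$, including the error. So the first row has probability at most $2\varepsilon'/h\le2\eta h/P$. It follows that the second column beats the first by at least $h/2$. The first column has probability at least $1/3$, so $i_k$ can gain $h/6>\varepsilon'$. This is a contradiction. $\square$

#### A.3.4 The cost of finding the final key

We call the joint action of an episode a *query*. For $t>K$, a query *opens $t$* if its key half $t\bmod2$ equals $\kappa_t$. By Lemma 5, rounding the control agents in the final policy of a successful run gives a query that opens $T$. We append this query to the learner. Set
$$N=\Big\lfloor\frac{K(A-1)}{5200P^2}\Big\rfloor.$$

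**Lemma 6.** *A learner making fewer than $N(T-K)/4$ queries opens $T$ with probability at most $1/4$, over the random game and its own randomness.*

*Proof.* For $K\le t<T$, define $r^{(t)}$ by deleting all vertices after the activating edge of level $t+1$, together with their terms in $Q$. Set $r^{(T)}=r$. The function $r^{(t)}$ depends only on the random choices of levels up to $t$. Level $t+1$ leaves key half $t\bmod 2$ unchanged, which gives two facts for $t>K$:

- **(i)** At a query that opens no index $t'\ge t$, we have $r=r^{(t)}$.
- **(ii)** At a query that does not open $t$, the functions $r^{(t)}$ and $r^{(t-1)}$ differ only if $j_t$ plays $a_t$ and all other searchers rest. The difference is at most $11P$.

Consider a simulation with a pointer $t$, initially $K+1$. When a query arrives, increase the pointer by one if the query opens $t$. Then answer using $r^{(t)}$ for the updated pointer. Stop if the pointer exceeds $T$.

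A query arriving at pointer $t$ is independent of the choices of later levels. It therefore opens any given $t'>t$ with probability at most $2^{-\ell}$. By the choice of $\ell$, the probability that this ever happens is at most $NT^2\,2^{-\ell}\le1/8$. Outside this event, (i) couples the simulation to the real interaction, and opening $T$ requires the pointer to pass every level.

When the pointer becomes $t$, the pair $(c_t,\omega_t)$ is independent of the history. Compare the next $N$ answers under $r^{(t-1)}$ and under $r^{(t)}$, stopping when a later query opens $t$. We stop as well if the pending query opens $t$, which has probability at most $2^{-\ell}$.

Under $r^{(t-1)}$, the queries are independent of $c_t$, and each matches at most one of its $K(A-1)$ values. Bernoulli means in $[1/4,3/4]$ that differ by at most $11P$ have KL divergence at most $650P^2$. By (ii) and the chain rule, the divergence averaged over $(c_t,\omega_t)$ is at most
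$$\frac{650P^2N}{K(A-1)}\le\frac18.$$
By Pinsker's inequality, the average total variation distance is at most $1/4$. Under $r^{(t-1)}$, the probability of opening $t$ in this time is at most $(N+1)2^{-\ell}\le1/4$.

Thus, given the past, each level is passed in fewer than $N$ queries with probability at most $1/2$. To finish within the budget, more than three quarters of the $T-K$ levels must be passed this quickly. By Hoeffding's inequality, this has probability at most $e^{-(T-K)/8}\le1/8$. $\square$

A learner as in Thm. 1 opens $T$ with probability at least $1/2$. Its budget is therefore at least
$$\frac{N(T-K)}4-1=\Omega\Big(\frac{KA}{h^3L^3}\Big).$$
Substituting $h=L^6\varepsilon$ and $K=\Omega(\min\{n,1/\varepsilon\}/L^7)$ proves Thm. 1. $\square$

### A.4 Proof of Theorem 2

There are only $nA$ pairs. So a pass uses at most $\iota$ scales, and $m\le8nA$.

**Lemma 7 (Adaptive Reuse of a Batch).** *For a batch in step 1, the following holds with probability at least $1-2^{-C'\iota}$, where $C'$ can be made as large as desired by increasing $C$. For every set $B$ of at most $m$ light pairs,*
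$$|\hat J(B)-J(\pi_B)|\le\xi/2.$$
*For every such $B$ and every set $B'$ of $m$ light pairs disjoint from $B$,*
$$\Big|\sum_{e\in B'}\Big[\hat J(B\cup\{e\})-\hat J(B)-J(\pi_{B\cup\{e\}})+J(\pi_B)\Big]\Big|\le\xi/2.$$

*Proof.* For $|B|\le m+1$, let $X_B$ count the agents with $(i,a^i)\in B$. Under $\pi$, it is a sum of independent indicators with mean at most $2$. Hence $\mathbb Ee^{2X_B}=O(1)$.

The weight $w_B=\pi_B(\boldsymbol a)/\pi(\boldsymbol a)$ is at most $e^{\beta X_B}$, so truncation occurs only if $X_B>1/\beta$. The bias of $\hat J(B)$ is therefore $O(e^{-1/\beta})\le\xi/(8m)$. Both displayed quantities thus have bias at most $\xi/4$.

For $e=(i,c)\notin B$, we have
$$|w_{B\cup\{e\}}/w_B-1|\le\mathbf 1[a^i=c]+1/m.$$
Also $|\min\{3,\rho w\}-\min\{3,w\}|\le3|\rho-1|$ for $\rho,w\ge0$. So each episode contributes at most $3(X_{B'}+1)$ in absolute value to the sum of estimated increments, before averaging. Apply (B1) with $t=\xi/4$ to both quantities, and take a union bound over at most $(nA+1)^{2m}$ choices of $(B,B')$. $\square$

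In step 2, $\hat g(i,c)$ has mean $g(i,c)=\pi^i(c)\mathrm{Adv}^\pi(i,c)$. By (B2), with the same probability, all pairs satisfy
$$|\hat g(i,c)-g(i,c)|\le\frac\xi8\max\{\pi^i(c),1/m\}.\tag{2}$$
We work on the event that Lemma 7, (2) and all probe estimates hold. The counts below show that only polynomially many estimates in $nA/\varepsilon$ are made before termination or a first failure. So this event has probability at least $1-\delta$.

**Few probes.** When step 1 ends, every light pair outside $B$ has estimated increment below $-\xi/m$. By Lemma 7, fewer than $m$ of them have true increment at least $-\xi/(2m)$.

The true increment of $(i,c)$ is $\beta g(i,c)/(1+\beta\pi^i(c))$, where $\pi$ is now the boosted policy. So all the remaining light pairs outside $B$ have $g(i,c)<-\xi/(2m)$. Light pairs now have probability at most $2/m$. By (2), these remaining pairs are not probed. Thus a pass makes at most $2m$ probes.

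**Equilibrium.** Suppose no probe succeeds. Every probed pair then has advantage at most $\varepsilon/2+2\xi$. By (2), every light pair with nonnegative advantage was probed. Heavy pairs have probability at least $1/(2m)$, so their advantages are estimated within $\xi/4$. The heavy pair with the largest estimate was probed. Hence all advantages are at most $\varepsilon/2+3\xi\le\varepsilon$.

**Improvement and drawdown.** By Lemma 7 and the boosting rule, the return falls by at most $2\xi$ between any two moments at one scale. It therefore falls by at most $2\iota\xi=\varepsilon/32$ during step 1. A successful probe gains at least $\varepsilon/4-\xi$.

Let each successful pass be a stage, and attach the final, unsuccessful pass to the last stage. Each stage gains at least $\varepsilon/4-\xi-\varepsilon/16\ge\varepsilon/8$, so there are at most $8/\varepsilon$ stages. The first pass has no light pairs, so if it is unsuccessful the output is uniform.

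A boost moves one policy by at most $\beta/m$ in total variation, and a successful probe moves one by at most $1/2$. Failed probes are undone. So the distances across a stage sum to at most $2\iota\beta+1/2\le1$.

If failed probes are omitted from the run, each successful pass ends at a new maximum, and the drawdown is at most $\varepsilon/32$. During a failed probe, the change in return stays in $[-4\xi,\,\varepsilon/4+\xi]$. The lower end holds because the change at the previous value of $x$ was at least $-2\xi$. Hence $\mathcal D\le\varepsilon/32+\varepsilon/4+5\xi\le\varepsilon$.

**Episodes.** Let $\Phi(\pi)=\sum_{i,c}\log(A\pi^i(c))$. It starts at zero and is never positive. A successful probe lowers it by at most $A\log2$. Since $m\ge8A$, a boost raises it by at least
$$\log(1+\beta)-A\beta/m\ge\beta/4.$$
The run therefore contains $O(A\iota/\varepsilon)$ boosts.

If a pass ends at scale $m>8A$, it made $m/2$ boosts at the previous scale. So the final scales of all passes sum to $O(A\iota/\varepsilon)$. A pass with final scale $m$ uses $O(m\iota^2/\xi^2)=O(m\iota^4/\varepsilon^2)$ episodes and $O(m\iota)$ updates. Summing over passes proves the theorem. $\square$

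### A.5 Proof of Corollary 1

Process the steps $t=H,\dots,1$, and within each step process the states one at a time. At $(t,s)$, the policies of later steps are already final. The return from $(t,s)$, divided by $H$, is then the reward of a one-step game. Apply Prop. 1 or Thm. 2 to this game with accuracy $\varepsilon/H^2$ and failure probability $\delta/(SH)$. This gives the stated numbers of episodes.

At the end, every single agent advantage at every $(t,s)$ is at most $\varepsilon/H$. Summing advantages along the trajectory of a deviating agent shows that it gains at most $\varepsilon$ from any step and state.

An update at $(t,s)$ changes any other value by the change at $(t,s)$ times the probability of reaching $(t,s)$. These probabilities stay fixed while step $t$ is processed, and they sum to at most one over $s$. So improving updates and improving stages decrease no value. In the second case, each step contributes at most $\varepsilon/H$ to any drawdown, for a total of at most $\varepsilon$. $\square$
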